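\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\II}{\mathrm{II}}
\newcommand{\op}{\mathrm{op}}

\title{\bf Short Proofs of Wasserstein Stability for\\
Tangent-Linearized Gaussian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian that is projected or conditioned onto a manifold is commonly
approximated in a single tangent plane. Seo, Lee, and Sim bounded the $W_2$
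error of both approximations. We give shorter proofs of their two theorems,
under the same hypotheses and with somewhat stronger conclusions. For
marginalization, one differentiation along a path replaces their height and
angle estimates, and shows that their unspecified constant $C_{\mathrm{loc}}$
can be taken to be $2$ in every dimension. For conditioning, one coupling
replaces their truncation, total-variation, and likelihood-ratio lemmas. The
only outside result used, beyond textbook calculus and integration, is
Federer's Lipschitz bound for the metric projection. We also show how to do
without it.
\end{abstract}

\section{Introduction}\label{sec:intro}
Estimators in robotics often have to transfer a Gaussian belief in $\R^n$ to a
constraint manifold $\M$. Two operations serve this purpose:
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Marginalization} sends each sample to a nearest point of $\M$.
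\item \textbf{Conditioning} weights the surface measure of $\M$ by the Gaussian
density and normalizes.
\end{itemize}
Guo et al.~\cite{guo} approximate both by computing in a tangent plane and
mapping the answer to $\M$.

Seo et al.\ (2026)~\cite[Theorems~III.1 and~IV.1]{seo} proved non-asymptotic
$W_2$ bounds for these approximations, and theirs are the only proofs we know.
For marginalization they split the error into normal and tangential parts.
These are controlled by a height estimate and an angle estimate, both quoted
with unspecified constants. For conditioning they truncate and renormalize both
laws, then chain the triangle inequality for $W_2$ with three lemmas.

The underlying geometry has also been studied elsewhere. Boissonnat et
al.~\cite{blw} bound the variation of tangent spaces by the reach. Leobacher
and Steinicke~\cite{ls} give a formula for the derivative of the projection,
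and Hielscher and Lippert~\cite{hl} bound the variation of that derivative,
again by the reach. Deng and Hu~\cite[Lemma~4.3]{dh} bound the linearization
error of the projection using its second derivative. The theorem of~\cite{seo}
asks for more than these bounds state: the manifold is only $C^2$, and the error
must scale with the \emph{local} curvature, which can be far below the
reciprocal of the reach. We ask: \textbf{how little is needed to prove the two
theorems in full?}

We make two contributions, each resting on one observation.
\begin{itemize}[leftmargin=*,nosep]
\item We prove the marginalization bound with $C_{\mathrm{loc}}=2$. Project a
fixed point onto a tangent plane that slides along $\M$. This interpolates
between the linearized and the exact projection, and its derivative is a single
curvature term.
\item We prove the conditioning bound without truncation. Suppose two
unnormalized densities agree on a chart up to a factor $e^{\pm\eta}$. Then on
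that chart, $e^{-\eta}$ times the law with the \emph{larger} normalizing
constant lies below both laws. This mass need not move, and the normalizing
constants need not be estimated.
\end{itemize}
We keep from~\cite{seo} the setting, the shared-input coupling in
Section~\ref{sec:marg}, and the log-density expansion in
Section~\ref{sec:cond}. Leaving common mass in place and coupling the remainders
independently is a classical device; see~\cite{thorisson} and the proof
of~\cite[Theorem~6.15]{villani}.

\section{Preliminaries}\label{sec:prelim}
Vector norms are Euclidean, balls $B(x,r)$ are closed, and $h_\#P$ is the image
of a measure $P$ under a map $h$. For a random vector $U$, put
$\|U\|_{L^p}:=(\E\|U\|^p)^{1/p}$. Throughout, $X\sim\mathcal N(\mu,\Sigma)$ with
$\Sigma\succ0$ and density $\varphi$, and $\M\subset\R^n$ is a $d$-dimensional
embedded $C^2$ submanifold without boundary. We linearize at $\tilde\mu\in\M$
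and write $T:=T_{\tilde\mu}\M$ and $\delta:=\mu-\tilde\mu$.

\paragraph{Wasserstein distance}
For laws $P,Q$ with finite second moments, $W_2(P,Q)$ is the infimum of
$\|U-V\|_{L^2}$ over all pairs with $U\sim P$ and $V\sim Q$. We use nothing
about $W_2$ except this definition.

\paragraph{Tangent projectors and curvature}
Let $\Pi_y$ be the orthogonal projector onto the linear space $T_y\M$, and
$\Pi_T:=\Pi_{\tilde\mu}$. Since $\M$ is $C^2$, the map $y\mapsto\Pi_y$ is $C^1$.
Write $D_u\Pi$ for its derivative along $u\in T_y\M$. Let $\II_y$ be the second
fundamental form, and let $\|\II_y\|_\op$ be the supremum of $\|\II_y(u,w)\|$
over unit tangent vectors $u,w$. Then
\begin{equation}\label{eq:dPi}
\|D_u\Pi\|_\op\le\|\II_y\|_\op\,\|u\|.
\end{equation}
This is well known (cf.~\cite{amt}) and quickly checked. Differentiating
$\Pi^2=\Pi$ shows that the symmetric matrix $D_u\Pi$ maps tangent vectors to
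normal vectors and normal vectors to tangent vectors. Its norm therefore equals
the norm of its restriction to $T_y\M$. For $w\in T_y\M$, the tangent field
$z\mapsto\Pi_zw$ extends $w$, so $(D_u\Pi)w=\II_y(u,w)$ by the definition of
$\II$.

\paragraph{Projection and reach}
For closed $\M$, let $g:\R^n\to\M$ be a measurable choice of nearest point. The
first-order condition for a minimum reads
\begin{equation}\label{eq:normal}
\Pi_{g(x)}\big(x-g(x)\big)=0.
\end{equation}
The condition $\reach(\M)\ge\rho$ means that $\M$ is closed and that nearest
points are unique at distance less than $\rho$ from $\M$. In that case
Federer~\cite[Theorem~4.8(8)]{federer} showed, for $0<r<\rho$, that
\begin{equation}\label{eq:federer}
\|g(x)-g(x')\|\le\frac{\rho}{\rho-r}\,\|x-x'\|
\qquad\text{if }\dist(x,\M)\le r\text{ and }\dist(x',\M)\le r.
\end{equation}

\section{\texorpdfstring{$W_2$}{W2} stability for Gaussian marginalization}
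\label{sec:marg}
Let $\bar R:T\to\M$ be a measurable extension of a local retraction at
$\tilde\mu$. Its accuracy on a ball of radius $r$ is described by a constant
$\kappa_R\ge0$:
\begin{equation}\label{eq:retr}
\|\bar R(v)-\tilde\mu-v\|\le\tfrac12\kappa_R\|v\|^2,
\qquad v\in T,\ \|v\|\le r.
\end{equation}
The exact law $P_{\mathrm{marg}}$ and its approximation
$\widehat P_{\mathrm{marg}}$ are the laws of
\[
Y:=g(X)\qquad\text{and}\qquad
\widehat Y:=\bar R\big(\Pi_T(X-\tilde\mu)\big).
\]
As in~\cite{seo}, the extension is chosen so that $\widehat Y\in L^4$.

\paragraph{Geometric locality}
The geometric hypotheses are those of~\cite{seo}:
\begin{equation}\label{eq:local}
\reach(\M)\ge\rho,\qquad 0<r<\rho/2,\qquad
\|\II_y\|_\op\le\kappa\quad\text{for all }y\in\M\cap B(\tilde\mu,2r).
\end{equation}

\begin{theorem}[Marginalization with an absolute constant]\label{thm:marg}
Let $A:=\{\|X-\tilde\mu\|\le r\}$ and $\varepsilon:=\mathbb P(A^c)$. Then
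$C_{\mathrm{tail}}:=\|Y-\tilde\mu\|_{L^4}+\|\widehat Y-\tilde\mu\|_{L^4}$ is
finite, and
\begin{equation}\label{eq:marg}
W_2\big(P_{\mathrm{marg}},\widehat P_{\mathrm{marg}}\big)
\le\big(2\kappa+\tfrac12\kappa_R\big)
\Big(\E\big[\|X-\tilde\mu\|^4\mathbf 1_A\big]\Big)^{1/2}
+C_{\mathrm{tail}}\,\varepsilon^{1/4}.
\end{equation}
\end{theorem}

\begin{remark}[The value of $C_{\mathrm{loc}}$]
Theorem~III.1 of~\cite{seo} is \eqref{eq:marg} with leading factor
$C_{\mathrm{loc}}(\kappa+\kappa_R)$, where $C_{\mathrm{loc}}$ may depend on
$r/\rho$, $r\kappa$, and $n$. It follows with $C_{\mathrm{loc}}=2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
We first compare the two projections at a single point.

\begin{lemma}[Sliding tangent plane]\label{lem:slide}
Under \eqref{eq:local}, every $x\in B(\tilde\mu,r)$ satisfies
\[
\|g(x)-\tilde\mu-\Pi_T(x-\tilde\mu)\|\le2\kappa\,\|x-\tilde\mu\|^2.
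\]
\end{lemma}

\begin{proof}
Translate so that $\tilde\mu=0$. By \eqref{eq:federer}, the path
$\gamma(t):=g(tx)$, $0\le t\le1$, is $2\|x\|$-Lipschitz. Since $0\in\M$, we have
$\|tx-\gamma(t)\|\le t\|x\|$, and hence $\|x-\gamma(t)\|\le\|x\|$. In
particular, $\gamma$ stays in $\M\cap B(0,2r)$.

Project $x$ onto the affine tangent plane at $\gamma(t)$:
\[
F(t):=\gamma(t)+\Pi_{\gamma(t)}\big(x-\gamma(t)\big).
\]
The map $F$ is Lipschitz, $F(0)=\Pi_Tx$, and $F(1)=g(x)$ by \eqref{eq:normal}.
Because $\gamma'$ is tangent to $\M$, for almost every $t$ we have
\begin{equation}\label{eq:key}
F'=\gamma'-\Pi_\gamma\gamma'+(D_{\gamma'}\Pi)(x-\gamma)
  =(D_{\gamma'}\Pi)(x-\gamma).
\end{equation}
By \eqref{eq:dPi}, $\|F'\|\le\kappa\cdot2\|x\|\cdot\|x\|$. Integrate over
$[0,1]$.
\end{proof}

On $A$, the lemma and \eqref{eq:retr} with $v=\Pi_T(X-\tilde\mu)$ give
$\|Y-\widehat Y\|\le(2\kappa+\frac12\kappa_R)\|X-\tilde\mu\|^2$. By the
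inequalities of Minkowski and H\"older,
\[
W_2\big(P_{\mathrm{marg}},\widehat P_{\mathrm{marg}}\big)
\le\|Y-\widehat Y\|_{L^2}
\le\|(Y-\widehat Y)\mathbf 1_A\|_{L^2}
+\|Y-\widehat Y\|_{L^4}\,\varepsilon^{1/4}.
\]
Since $\|Y-\widehat Y\|_{L^4}\le C_{\mathrm{tail}}$, this proves
\eqref{eq:marg}. Finally, $C_{\mathrm{tail}}<\infty$ because
$\widehat Y\in L^4$ and
$\|Y-\tilde\mu\|\le\|Y-X\|+\|X-\tilde\mu\|\le2\|X-\tilde\mu\|$.
\end{proof}

\paragraph{Gaussian specialization}
Put $m:=\|\delta\|^2+\tr\Sigma$. The Gaussian fourth moment is
$\E\|X-\tilde\mu\|^4=m^2+4\delta^\top\Sigma\delta+2\tr(\Sigma^2)\le3m^2$. So the
first term of \eqref{eq:marg} is at most
$\sqrt3\,(2\kappa+\frac12\kappa_R)\,m$. This bound can be evaluated without the
sampling procedure for $C_{\mathrm{loc}}$ proposed in~\cite[Remark~III.2]{seo}.

\paragraph{Interpretation}
Moving the base point of a plane within that plane leaves the plane unchanged.
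This is the cancellation in \eqref{eq:key}: only the turning of the plane
contributes, and its rate is the curvature. Normal and tangential errors are
thus bounded together, and $\M$ is never written as a graph. The constant of
Lemma~\ref{lem:slide} is within a factor $4$ of the best possible. Indeed, on a
circle of radius $R$, a tangential displacement $t$ gives an error of
$\sqrt{R^2+t^2}-R\sim t^2/(2R)$ as $t\to0$.

\section{\texorpdfstring{$W_2$}{W2} stability for Gaussian conditioning}
\label{sec:cond}
This section does not assume \eqref{eq:local}. The exact law is
$dP_{\mathrm{cond}}:=Z_\M^{-1}\varphi\,d\Vol_\M$. As in~\cite{seo}, we suppose
that $Z_\M:=\int_\M\varphi\,d\Vol_\M$ lies in $(0,\infty)$ and that
$P_{\mathrm{cond}}$ has a finite second moment. The remaining hypotheses and
notation also come from~\cite{seo}.

\paragraph{Tangent-plane law and chart}
Let the columns of $N\in\R^{n\times d}$ be an orthonormal basis of $T$. Let
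$Q_T$ be the probability measure on $\R^d$ with density
$Z_T^{-1}\varphi(\tilde\mu+Nv)$, where $Z_T$ is the normalizing constant. For
$r>0$, let $B_r:=B(0,r)\subset\R^d$. The chart $\Psi:B_r\to\M$ is an
$L_\Psi$-Lipschitz $C^2$ embedding with $\Psi(0)=\tilde\mu$, $D\Psi(0)=N$, image
$\M_r$, and volume factor $J$. It satisfies
\begin{equation}\label{eq:chart}
\|\Psi(v)-\tilde\mu-Nv\|\le\tfrac12\kappa_\Psi\|v\|^2,\qquad
|\log J(v)|\le\tfrac12\kappa_J\|v\|^2,\qquad v\in B_r.
\end{equation}
The approximate law is $\widehat P_{\mathrm{cond}}:=\bar\Psi_\#Q_T$. Here
$\bar\Psi:\R^d\to\M$ is a measurable extension of $\Psi$ with
$\bar\Psi^{-1}(\M_r)=B_r$, chosen so that $\widehat P_{\mathrm{cond}}$ has a
finite second moment.

\paragraph{Tail quantities and distortion}
Outside the chart, the two laws have masses and second moments
\begin{align*}
\varepsilon_P&:=P_{\mathrm{cond}}(\M\setminus\M_r),
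&\tau_P^2&:=\int_{\M\setminus\M_r}\|y-\tilde\mu\|^2\,dP_{\mathrm{cond}},\\
\varepsilon_Q&:=Q_T(\R^d\setminus B_r)
=\widehat P_{\mathrm{cond}}(\M\setminus\M_r),
&\tau_{\widehat P}^2&:=\int_{\M\setminus\M_r}\|y-\tilde\mu\|^2\,
d\widehat P_{\mathrm{cond}}.
\end{align*}
Inside the chart, with $\Omega:=\Sigma^{-1}$, distortion is measured by
\[
\eta_r:=\tfrac12\|\Omega\|_\op\kappa_\Psi(\|\delta\|+r)\,r^2
+\tfrac18\|\Omega\|_\op\kappa_\Psi^2\,r^4+\tfrac12\kappa_J\,r^2.
\]

\begin{theorem}[Conditioning by one coupling]\label{thm:cond}
In this setting,
\begin{align}
W_2\big(P_{\mathrm{cond}},\widehat P_{\mathrm{cond}}\big)
&\le\tau_P+\tau_{\widehat P}+L_\Psi r\sqrt{|\varepsilon_P-\varepsilon_Q|}
+2L_\Psi r\sqrt{1-e^{-\eta_r}}\label{eq:cond}\\
&\le\tau_P+\tau_{\widehat P}
+L_\Psi r\big(\sqrt{\varepsilon_P}+\sqrt{\varepsilon_Q}\big)
+2L_\Psi r\sqrt{\tanh\eta_r}.\label{eq:cond-old}
\end{align}
\end{theorem}

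The bound \eqref{eq:cond-old} is Theorem~IV.1 of~\cite{seo}. We use the
classical coupling mentioned in Section~\ref{sec:intro}.

\begin{lemma}[Common mass stays in place]\label{lem:common}
Let $P_1,P_2$ be laws on $\R^n$ with finite second moments, and let $\sigma$ be
a nonnegative measure with $\sigma\le P_1$ and $\sigma\le P_2$. With
$\nu_i:=P_i-\sigma$,
\[
W_2(P_1,P_2)\le\sum_{i=1}^2\Big(\int\|y-\tilde\mu\|^2\,d\nu_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The measures $\nu_1,\nu_2$ have the same mass $a$. If $a=0$, then $P_1=P_2$.
Otherwise, couple $P_1$ and $P_2$ by placing $\sigma$ on the diagonal, at no
cost, and adding $a^{-1}\nu_1\otimes\nu_2$. The latter measure has marginals
$\nu_1$ and $\nu_2$. Apply Minkowski's inequality for this measure to
$y_1-y_2=(y_1-\tilde\mu)-(y_2-\tilde\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
In the coordinate $v\in B_r$, the restrictions of the two laws to $\M_r$ have
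densities $p/Z_\M$ and $q/Z_T$, where $p(v):=\varphi(\Psi(v))J(v)$ and
$q(v):=\varphi(\tilde\mu+Nv)$. With $w:=\Psi(v)-\tilde\mu-Nv$, the bounds
\eqref{eq:chart} give
\begin{equation}\label{eq:ratio}
\Big|\log\frac{p(v)}{q(v)}\Big|
=\Big|\log J(v)-w^\top\Omega(Nv-\delta)-\tfrac12w^\top\Omega w\Big|
\le\eta_r.
\end{equation}

Name the two laws $P_1,P_2$ so that their normalizing constants satisfy
$Z_1\ge Z_2$. Index their unnormalized densities $p_i$ and tail quantities
$\varepsilon_i,\tau_i$ to match, and put $s:=e^{-\eta_r}\le1$. By
\eqref{eq:ratio}, $p_2/Z_2\ge s\,p_1/Z_1$ on $B_r$. Hence
\[
\sigma:=s\,P_1|_{\M_r}
\]
lies below both laws. The remainders $\nu_i=P_i-\sigma$ agree with $P_i$ outside
$\M_r$, and
\[
\nu_1(\M_r)\le1-s,\qquad
\nu_2(\M_r)=\nu_1(\M_r)+\varepsilon_1-\varepsilon_2
\le1-s+|\varepsilon_P-\varepsilon_Q|.
\]
Since $\|y-\tilde\mu\|\le L_\Psi r$ on $\M_r$, Lemma~\ref{lem:common} gives
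\[
W_2(P_1,P_2)\le\sum_{i=1}^2\Big(\tau_i^2+(L_\Psi r)^2\,\nu_i(\M_r)\Big)^{1/2}.
\]
Subadditivity of the square root yields \eqref{eq:cond}. Then
\eqref{eq:cond-old} follows from
$|\varepsilon_P-\varepsilon_Q|\le\max(\varepsilon_P,\varepsilon_Q)$ and
$\tanh\eta_r=(1-s)\frac{1+s}{1+s^2}\ge1-s$.
\end{proof}

\paragraph{Interpretation}
The coupling moves the mass outside the chart, a fraction $1-e^{-\eta_r}$ of the
mass inside it, and any excess that one law has over the other in the chart.
Since neither law is conditioned on $\M_r$, there is no charge for
redistributing its tail over the chart. This is why only the difference
$\varepsilon_P-\varepsilon_Q$ appears in \eqref{eq:cond}.

\section{Discussion}\label{sec:discussion}
\paragraph{Role of Federer's bound}
The estimate \eqref{eq:federer}, which~\cite{seo} also uses, served only to bound
the speed of $\gamma$. It can be avoided if $2\kappa$ is replaced by $4\kappa$
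in Lemma~\ref{lem:slide}, and then $r<\rho$ suffices. The argument is the usual
one for the regularity of the projection (cf.~\cite{ls}).

Take $\tilde\mu=0$. Both $g(x)$ and $\Pi_Tx$ lie within $\|x\|$ of $x$, which
settles the case $\kappa\|x\|>1/2$. Suppose $\kappa\|x\|\le1/2$. The path
$\gamma$ is continuous, because it is bounded, limits of nearest points are
nearest points, and these are unique. Fix $t_0$ and let $y_0:=\gamma(t_0)$. By
\eqref{eq:normal}, $G(t,\gamma(t))=0$ for the $C^1$ map
\[
G:\R\times\M\to T_{y_0}\M,\qquad G(t,y):=\Pi_{y_0}\Pi_y(tx-y).
\]
At $(t_0,y_0)$ we have $\|\partial_tG\|\le\|x\|$ and
$\partial_yG\,u=-u+\Pi_{y_0}(D_u\Pi)(t_0x-y_0)$. The last vector has norm at
least $\|u\|/2$, by \eqref{eq:dPi} and $\|t_0x-y_0\|\le\|x\|$. The implicit
function theorem shows that $\gamma$ is $C^1$ with $\|\gamma'\|\le2\|x\|$, and
the rest of the proof is unchanged.

\paragraph{Limitations}
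We have aimed at short proofs, and the constants are not optimal. For example,
inserting the total-variation inequality of Cohen and Fausti~\cite{cf} into the
longer argument of~\cite{seo} replaces $\tanh\eta_r$ by $\tanh(\eta_r/2)$, which
is at most $1-e^{-\eta_r}$. As in~\cite{seo}, the quantities $\varepsilon_P$ and
$\tau_P$ refer to the exact law and must be estimated separately. We do not
revisit the experiments of~\cite{seo} or the empirical threshold drawn from
them.

\section{Conclusion}
Both stability theorems of~\cite{seo} have short direct proofs. The
marginalization bound comes from integrating \eqref{eq:key}, and holds with
$C_{\mathrm{loc}}=2$. The conditioning bound comes from leaving the measure
$e^{-\eta_r}P_1|_{\M_r}$ in place, and holds in the sharper form
\eqref{eq:cond}. The best constant in Lemma~\ref{lem:slide} lies between $1/2$
and $2$; we have not determined it.

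\end{document}
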